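\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\vnull}{Null}
\DeclareMathOperator{\range}{Range}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{\LARGE \bf A short proof of local exponential convergence\\ for infinitesimally rigid formations with signed constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of a theorem of Kwon, Sun, Anderson and Ahn on single-integrator formations in $\mathbb{R}^2$ and $\mathbb{R}^3$ with distance (or unsigned angle) and signed constraints. The theorem states that, if the target is infinitesimally rigid, then every trajectory of the gradient controller starting near it converges exponentially to a translated and rotated (and, for angle constraints, scaled) copy of the target. We add to the closed loop a virtual feedback made of trivial motions, which turns the target into an isolated equilibrium with a negative definite Jacobian. The true trajectory is then recovered by the product rule. No center manifold, local coordinates or gradient inequality is needed, and redundant constraints are allowed. We also prove the accompanying rank conditions for formations of at least three agents.
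\end{abstract}

\section{Introduction}
Rigidity theory describes when constraints among agents fix the shape of a formation. The classical theory uses distances \cite{AR}, which cannot distinguish a formation from its mirror image. Kwon, Sun, Anderson and Ahn \cite{KSAA} therefore combined distances or unsigned angles with signed angles in $\mathbb{R}^2$ and normalized signed volumes in $\mathbb{R}^3$. They introduced \emph{infinitesimal rigidity with distance and signed constraints (IRDS)} and \emph{infinitesimal rigidity with angle and signed constraints (IRAS)}, and characterized both by rank conditions. They then proved that the gradient controller converges exponentially near any IRDS or IRAS target.

The difficulty in the convergence theorem is that the target is not an isolated equilibrium, so the Jacobian of the closed loop is singular. Several ways around this are known. Center manifold theory is used in \cite{KBF,KSAA}. For distance constraints, the works \cite{SMAC,TZDS} study the dynamics of the errors. The recent proof in \cite{TZDS} combines an estimate on the manifold of feasible measurements, a trapping lemma and local rigidity. One can also verify that the potential is Morse--Bott, deduce a Polyak--{\L}ojasiewicz inequality \cite{RB} and bound the length of the trajectory, or appeal to the theory of normally stable equilibria \cite{PSZ}. Closest to our approach is the proof of \cite[Proposition~1]{GdM}, which also covers biased sensors and non-gradient laws. It splits the state into a group element and a point of a transversal slice, projects the dynamics onto the slice, and rescales time.

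In this paper, we neither remove the neutral directions nor project them out. We damp them by a virtual feedback and undo the damping afterwards. The underlying device, changing a symmetric equation by an infinitesimal symmetry, is not ours. It is DeTurck's trick for the Ricci flow \cite{DeT}, and it appears in the freezing method \cite{BT} and in the theory of isomorphic vector fields \cite{Hep,KG}. The matrix of trivial motions has also been used to deflate the symmetric rigidity matrix in eigenvalue estimation \cite{ZFBR}. What we contribute is an explicit feedback for which the convergence theorem reduces to the positive definiteness of one matrix.

Our results are as follows. Theorem~\ref{thm:rank} gives the four rank conditions \cite[Theorems III.1, III.2, IV.1, IV.2]{KSAA} for $n\ge3$ agents. Its proof is the familiar invariance argument (see \cite{SM} and \cite[Theorem~3]{Wan}), with the degenerate configurations included. Theorem~\ref{thm:main}, the main result, gives both local convergence theorems \cite[Theorems VI.1, VI.2]{KSAA} under their original hypothesis of an IRDS or IRAS target. The proofs use only linear algebra, calculus, and the basic existence and uniqueness theory of differential equations. The signed Henneberg construction of \cite{KSAA} concerns global uniqueness, plays no role in these theorems, and is not treated here.

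Section~\ref{sec:pre} fixes the setting and explains the idea. Section~\ref{sec:rank} treats the rank conditions, Section~\ref{sec:control} proves convergence, and Section~\ref{sec:con} concludes.

\section{Preliminaries and motivation}\label{sec:pre}
\subsection{Formations and notations}
Let $d\in\{2,3\}$ and $p=[p_1^\top,\dots,p_n^\top]^\top\in\mathbb{R}^{dn}$. For a $d\times d$ matrix $A$ and $b\in\mathbb{R}^d$, we write $Ap+b$ for the vector with blocks $Ap_i+b$. Put $z_{ij}=p_i-p_j$ and $\hat z_{ij}=z_{ij}/\norm{z_{ij}}$. The \emph{distance} and \emph{angle} constraints are the functions
\[
\tfrac12\norm{z_{ij}}^2 \qquad\text{and}\qquad \hat z_{ji}^\top\hat z_{ki},
\]
and the \emph{signed} constraints are
\[
\det[\hat z_{ji}\ \hat z_{ki}]\ \text{ in }\mathbb{R}^2,\qquad
\det[\hat z_{ji}\ \hat z_{ki}\ \hat z_{li}]\ \text{ in }\mathbb{R}^3 .
\]
The \emph{rigidity function} $F$ stacks a finite list of constraints, and we treat two cases together:
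\begin{itemize}
\item[(D)] distance and signed constraints;
\item[(A)] angle and signed constraints.
\end{itemize}
The signed entries may be multiplied by a nonzero constant gain. The function $F$ is smooth on the open set $\chi$ where all the vectors $\hat z_{ij}$ occurring in it are defined. Its Jacobian $R(p)$ is the \emph{rigidity matrix}. The gain does not affect the rank or the null space of $R(p)$.

A transformation $p\mapsto sQp+b$ is \emph{admissible} if $Q\in SO(d)$, $b\in\mathbb{R}^d$ and $s>0$, with $s=1$ in case (D). Reflections are excluded because they reverse the signed constraints. The \emph{trivial motions} of $p$ are the vectors
\begin{equation}\label{eq:T}
T(p)\,\omega\triangleq(\Omega+cI)p+\beta,
\end{equation}
where $\Omega^\top=-\Omega$, $\beta\in\mathbb{R}^d$ and $c\in\mathbb{R}$, with $c=0$ in case (D). Here $\omega\in\mathbb{R}^\kappa$ lists the free entries of $(\Omega,c,\beta)$, so that $\kappa=d(d+1)/2$ in case (D) and $\kappa=d(d+1)/2+1$ in case (A). Equation \eqref{eq:T} defines a $dn\times\kappa$ matrix $T(p)$ that is affine in $p$.

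\begin{definition}[\cite{KSAA}]
A formation $p\in\chi$ is \emph{infinitesimally rigid} if $\vnull R(p)\subseteq\range T(p)$. This property is called IRDS in case (D) and IRAS in case (A).
\end{definition}

\subsection{Gradient formation control}
Fix a target formation in $\chi$. Let $F^*$ be its value under $F$, and let $\psi$ be the set of its images under admissible transformations. With $e(p)=F(p)-F^*$, the closed loop of \cite{KSAA} is
\begin{equation}\label{eq:flow}
\dot p=u(p)\triangleq-R(p)^\top e(p).
\end{equation}

\subsection{Idea on how to isolate the equilibrium}
At an infinitesimally rigid target, the Jacobian $-R^\top R$ of \eqref{eq:flow} damps every direction except the trivial motions. The matrix $-TT^\top$ damps exactly those. We therefore add a term to \eqref{eq:flow} whose Jacobian is $-TT^\top$. Since this term is a trivial motion at every instant, it only changes the frame in which the formation is observed. It is used in the proof alone and is not implemented by the agents.

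\section{Hybrid distance-angle rigidity theory in $\mathbb{R}^2$ and $\mathbb{R}^3$}\label{sec:rank}
The following lemma contains all that the convergence proof needs to know about the constraints.

\begin{lemma}\label{lem:inv}
Let $p\in\chi$ and let $q=sQp+b$ be an admissible image of $p$. Then $q\in\chi$ and
\begin{equation}\label{eq:inv}
F(q)=F(p),\quad R(p)T(p)=0,\quad u(q)=s^{-1}Q\,u(p).
\end{equation}
Moreover, if $p$ is infinitesimally rigid, then so is $q$.
\end{lemma}
\begin{proof}
The transformation replaces $z_{ij}$ by $sQz_{ij}$ and $\hat z_{ij}$ by $Q\hat z_{ij}$. Since $Q$ preserves inner products and determinants, and $s=1$ in case (D), we have $F(q)=F(p)$. In particular, $F$ is constant along the curve $t\mapsto \exp(t(\Omega+cI))p+t\beta$, whose velocity at $t=0$ is $T(p)\omega$. Hence $R(p)T(p)=0$.

Differentiating $F(sQp+b)=F(p)$ in $p$ gives $R(q)(I_n\otimes sQ)=R(p)$, which yields the formula for $u(q)$. It also shows that $Q$ maps $\vnull R(p)$ onto $\vnull R(q)$. Finally, $Q$ maps trivial motions of $p$ to trivial motions of $q$, because $Q\Omega Q^\top$ is skew-symmetric.
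\end{proof}

\begin{theorem}\label{thm:rank}
Let $p\in\chi$. Suppose that $n\ge3$, or that the affine span of $p_1,\dots,p_n$ has dimension at least $d-1$. Then $p$ is infinitesimally rigid if and only if $\rank R(p)=dn-\kappa$. This number is $2n-3$ or $3n-6$ for IRDS, and $2n-4$ or $3n-7$ for IRAS.
\end{theorem}
\begin{proof}
Since $R(p)T(p)=0$, infinitesimal rigidity is equivalent to $\rank R(p)=dn-\rank T(p)$.

Suppose that the affine span has dimension at least $d-1$, and let $T(p)\omega=0$. Then $(\Omega+cI)z_{ij}=0$ for all $i,j$. Taking the inner product with a nonzero $z_{ij}$ gives $c=0$. Thus $\rank\Omega\le1$, and so $\Omega=0$, since a skew-symmetric matrix has even rank. Then $\beta=0$ as well. Hence $\rank T(p)=\kappa$, as required.

Otherwise $n\ge 3$, and we show that $\rank R(p)<dn-\kappa$, so that both conditions fail. If $d=2$, all points coincide, only distance constraints can be present, and $R(p)=0$. If $d=3$, all points lie on a line, with direction $a$ say. Each angle constraint then takes an extreme value $\pm1$, and each signed constraint is a determinant with three parallel columns, so these rows of $R(p)$ vanish. Each distance row is a multiple of $v\mapsto a^\top(v_i-v_j)$. Therefore $\rank R(p)\le n-1<3n-6$ in case (D), and $\rank R(p)=0<3n-7$ in case (A).
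\end{proof}

\begin{remark}
A restriction on very small formations, implicit in \cite{KSAA}, is necessary. A single bar in $\mathbb{R}^3$ is IRDS and has rank $1$, whereas $3n-6=0$.
\end{remark}

\section{Formation shape control}\label{sec:control}
We now prove the main result. It does not rely on Theorem~\ref{thm:rank}, and the constraints need not be independent.

\begin{theorem}\label{thm:main}
Let the target be IRDS in case (D) or IRAS in case (A), and let $p^*\in\psi$. There are a ball $\mathcal{B}$ centered at $p^*$ and constants $C,\gamma>0$ with the following property. For every $p(0)\in\mathcal{B}$, the solution of \eqref{eq:flow} exists in $\chi$ for all $t\ge0$, and there is $p^\dagger\in\psi$ such that
\[
\norm{p(t)-p^\dagger}\le C\,\norm{p(0)-p^*}\,e^{-\gamma t},\qquad t\ge0 .
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:inv}, $e(p^*)=0$ and $p^*$ is infinitesimally rigid. Write $R_*=R(p^*)$ and $T_*=T(p^*)$. A prime denotes the derivative in an auxiliary time $\tau$.

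\emph{Step 1: damp the trivial motions.} Consider the system
\begin{equation}\label{eq:aux}
y'=u(y)-T(y)\,\omega,\qquad \omega=T_*^\top(y-p^*),
\end{equation}
with $y(0)=p(0)$. Both $e$ and $\omega$ vanish at $y=p^*$, so $x=y-p^*$ satisfies
\[
x'=-Mx+O(\norm{x}^2),\qquad M=R_*^\top R_*+T_*T_*^\top .
\]
The matrix $M$ is positive definite. Indeed, $x^\top Mx=0$ forces $R_*x=0$ and $T_*^\top x=0$. The first equation puts $x$ in $\range T_*$ by infinitesimal rigidity, and the second makes $x$ orthogonal to $\range T_*$. Hence $x=0$.

Let $2\lambda$ be the least eigenvalue of $M$. On a small closed ball $\mathcal{B}\subset\chi$ centered at $p^*$ we have $x^\top x'\le-\lambda\norm{x}^2$. Thus, if $p(0)\in\mathcal{B}$, then $y$ stays in $\mathcal{B}$ for all $\tau\ge0$, and
\[
\norm{y(\tau)-p^*}\le\varepsilon(\tau)\triangleq\norm{p(0)-p^*}\,e^{-\lambda\tau}.
\]
In particular, $\omega=O(\varepsilon)$. Here and below, constants do not depend on $\tau$ or on $p(0)\in\mathcal{B}$.

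\emph{Step 2: integrate the added motion.} Let $(\Omega,c,\beta)$ be the components of $\omega(\tau)$, and solve the linear equations
\[
s'=sc,\qquad Q'=Q\Omega,\qquad b'=sQ\beta
\]
from $(s,Q,b)=(1,I,0)$. Since $(QQ^\top)'=0$, the matrix $Q$ stays in $SO(d)$. The scalar $s=\exp\int_0^\tau c$ stays between two positive constants, and it equals $1$ in case (D). Hence $s'$, $Q'$ and $b'$ are $O(\varepsilon)$, and $(s,Q,b)$ lies within $O(\varepsilon)$ of an admissible limit $(s_\infty,Q_\infty,b_\infty)$. Setting
\[
q=sQy+b,\qquad p^\dagger=s_\infty Q_\infty p^*+b_\infty\in\psi,
\]
we obtain $q(\tau)\in\chi$ and $\norm{q(\tau)-p^\dagger}=O(\varepsilon(\tau))$.

\emph{Step 3: recover the true trajectory.} We have $q(0)=p(0)$. The product rule, \eqref{eq:T}, \eqref{eq:aux} and \eqref{eq:inv} give
\[
q'=sQ\big(y'+T(y)\omega\big)=sQ\,u(y)=s^2u(q).
\]
Therefore $p(t)=q(\tau)$, with $t=\int_0^\tau s^2$, is the solution of \eqref{eq:flow}. By the bounds on $s$, the time $t$ runs through all of $[0,\infty)$, and $t\le K\tau$ for a constant $K$. The estimate follows with $\gamma=\lambda/K$.
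\end{proof}

Other arguments use the local uniqueness of the shape to identify the limit (see, e.g., \cite{TZDS}). Here it follows from the theorem.

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, every $p\in\mathcal{B}$ with $F(p)=F^*$ belongs to $\psi$.
\end{corollary}
\begin{proof}
The solution of \eqref{eq:flow} starting at $p$ is constant, so $p=p^\dagger\in\psi$.
\end{proof}

\section{Conclusions}\label{sec:con}
This paper has reproved the rank conditions and the local exponential convergence theorem of \cite{KSAA}, treating IRDS and IRAS formations in $\mathbb{R}^2$ and $\mathbb{R}^3$ at once. Infinitesimal rigidity makes $R^\top R+TT^\top$ positive definite at the target. The negative of this matrix is the Jacobian of the closed loop seen from a suitable moving frame, so an ordinary linearization proves convergence.

\end{document}
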